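# When Must a Private Estimator Say "No Reply"?

Claude

*Autonomous unpublished manuscript*

## Abstract

The private estimators of Dwork and Lei need no advance bound on the data, and in exchange they may answer "No Reply." Some refusals are known to be unavoidable, and several conditions are known under which they are rare. We ask which databases have to be refused.

We group databases by their *pattern*, which ranks the spacings between consecutive points by order of magnitude. For the scale, and for the median at each rank accuracy, we attach to every pattern an explicit integer, its *support*. For negligible $\delta$ there is a sharp threshold at support $\varepsilon^{-1}\ln(1/\delta)$. Above it, one equivariant $(\varepsilon,\delta)$-private algorithm replies on all patterns at once. Below it, every private algorithm fails on some database with the pattern, even if it was designed for that pattern.

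We also find the exact worst-case probability of a reply, and the sample complexity, with its leading constant, of private interior points under bounded normalized variance.

## 1 Introduction and Background

### 1.1 No Reply

The Propose-Test-Release algorithms of Dwork and Lei [11] estimate scale, location and regression coefficients from unbounded data. Each asks privately how many rows must change to move a statistic out of its bin, and outputs $\perp$ ("No Reply") if the number is small. Their justification is that an unstable statistic may not be worth reporting.

An analyst who receives $\perp$ may still wonder whether another algorithm would have answered. No private algorithm gives a useful median on all real databases [7], while any single database is answered by a constant algorithm. The question therefore has to be asked about classes of databases that look alike.

### 1.2 Patterns

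We say that two databases look alike if their spacings compare in the same way: the same spacings are of similar size, and the remaining ones come in the same order. We call this information a pattern.

An algorithm that knows nothing about the magnitude of the data can borrow a ruler from it. A length can serve as a ruler if many rows must change before no two rows are about that far apart. With a ruler, the algorithm can point to a place where many rows lie within about that length of one another. It can also release an often repeated value. The support of a pattern is the largest value of "many" for which one of these methods works. We show that no other method does better.

### 1.3 Our Results

The *depth* of a point is the smaller of the numbers of rows weakly to its left and weakly to its right. An interior point has depth at least 1, and a median has depth at least $n/2$. Write $\kappa_v(\lambda)$ for the support of pattern $\lambda$ at depth $v$. In this summary $\varepsilon\le 1$, and "similar size" means within a factor $\Gamma$, where $2\le\Gamma\le n^{O(1)}$.

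- **The median** (Theorem 9). If $\kappa_v(\lambda)\ge\varepsilon^{-1}(\ln(1/\delta)+O(\ln n))$, then on every database with pattern $\lambda$ our algorithm returns a point of depth at least $v-O(\varepsilon^{-1}\ln n)$, with probability $1-O(1/n)$. It is not told the pattern. If $\kappa_v(\lambda)\le\varepsilon^{-1}(\ln(1/\delta)-4\ln n)$ and $v\ge1$, no private algorithm guarantees depth $v$ on this pattern with probability above $1/n$. For $v=0$ the same bound applies to *any reply at all* from a translation equivariant algorithm.
- **The scale** (Theorem 6). The same threshold, with a simpler support, decides whether an order of magnitude of the data can be released.
- **The worst case** (Theorem 11). For every $\varepsilon$, the best reply probability that an equivariant algorithm can guarantee is exactly $\min(1,n\delta)$ for location and $\min(1,(n-1)\delta)$ for scale.
- **The statistical setting** (Theorem 12). For distributions with normalized variance at most $C$, finding an interior point takes $(2C+2\sqrt{C^2-C}+o(1))\,\varepsilon^{-1}\ln(1/\delta)$ samples as $\delta\to0$.

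The answer for the median is not determined by the rows near the median. On some patterns it can be released only because distant rows supply the ruler.

### 1.4 Related Work

Bun, Nissim, Stemmer and Vadhan [7] proved that interior points cannot be found privately on an infinite domain, for small constant $\varepsilon$ and $\delta\le 1/(50n^2)$, or more generally for suitable summable $\delta(n)$. They also used hard instances tailored to the algorithm. Alon et al. [2] gave a Ramsey-theoretic argument, to which our iterated limits are related. For finite domains see [8, 12]. These are worst-case results.

Sufficient conditions for a reply include normality [13] and positive density near the median [6, 11, 15]. Closest to our work, Aliakbarpour, Silver, Steinke and Ullman [1, Theorem 3.1] find an interior point with probability $1-\beta$ under normalized variance $C$ from $O(C^3\sqrt{\log C}\,(\varepsilon^{-1}\ln(1/\delta)+\ln(1/\beta)))$ samples. We reduce the dependence on $C$ to linear and show that this is optimal. The estimators of Dong and Yi [10] need no range, but their guarantees depend on the magnitude of the data. Asi and Duchi [4] study instance optimality relative to changes in a few rows, a different benchmark. We know of no earlier matching necessary and sufficient conditions for a reply on unbounded data.

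Our algorithms use familiar parts. Finding a scale and then a heavy bin goes back to [11, 13]. Candidates at the ends of the children of a heavy tree node appear in [12], and randomly shifted nested grids in [3]. Our selection rule is a version of the choosing mechanism [5], built on the exponential mechanism [14]. Its small probabilities grow geometrically, as in partition selection [9].

## 2 Definitions

A database is a vector $D\in\mathbf R^n$, $n\ge2$. Two databases are adjacent if they differ in one row. Fix $\varepsilon>0$ and $\delta\in(0,1)$. An algorithm $T$ is a Markov kernel, and it is *private* if
$$P(T(D)\in S)\le e^\varepsilon P(T(D')\in S)+\delta$$
for all adjacent $D,D'$ and all events $S$. By induction, if $D$ and $D'$ differ in at most $m$ rows, then
$$P(T(D)\in S)\le e^{m\varepsilon}P(T(D')\in S)+\pi(m),\qquad \pi(m)=\delta\sum_{i=0}^{m-1}e^{i\varepsilon}\le m\delta e^{m\varepsilon}.\tag{1}$$

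We call $T$ *translation equivariant* if $T(D+\beta)$ has the law of $T(D)+\beta$. We call it *scale equivariant* if $T(\alpha D)$ has the law of $\alpha T(D)$ for $\alpha>0$. Both operations fix $\perp$. The depth of $y$ is
$$\mathrm{dep}(y)=\min(\#\{i:x_i\le y\},\ \#\{i:x_i\ge y\}).$$

Number the rows in increasing order. *Gap* $g$ lies between rows $g$ and $g+1$, and gaps $0$ and $n$ are half-lines.

**Definition 1.** A *pattern* is a sequence $\lambda\in\{0,\dots,L\}^{n-1}$ in which each of $1,\dots,L$ occurs. We call $\lambda_g$ the level of gap $g$, and put $\lambda_0=\lambda_n=\infty$. A database *has pattern $\lambda$ with tolerance $\Gamma$* if there are $0=r_0<r_1\le\dots\le r_L$ with
$$r_{\lambda_g}\le x_{g+1}-x_g\le\Gamma r_{\lambda_g}\qquad(1\le g<n).$$
The set of these databases is $\mathcal D_\Gamma(\lambda)$.

Every database has a pattern, and it may have several.

**Definition 2.** A *$j$-cluster* is a maximal run of rows joined by gaps of level at most $j$. For $j\ge1$, its *children* are the $(j-1)$-clusters it contains. Put $m_0=\infty$ and
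$$m_j=\sum_{j\text{-clusters }I}\big(|I|-\text{size of the largest child of }I\big).$$
The *scale support* is $\sigma(\lambda)=\max_{1\le j\le L}m_j$.

Thus $m_j$ is the number of deletions needed to leave at most one child in each $j$-cluster.

**Definition 3.** A *site* is a pair $(j,I)$, where $0\le j\le L$ and $I=\{a,\dots,b\}$ is a $j$-cluster. Its *support* is $\min(m_j,|I|)$. Its *depth* is $\min(b,n-a+1)$ if $j=0$, and otherwise
$$\max\{\min(g,n-g):\ a-1\le g\le b,\ \lambda_g\ge j\}.$$
For an integer $0\le v\le n/2$, $\kappa_v(\lambda)$ is the largest support of a site of depth at least $v$.

For example:

1. If $\lambda=(1,\dots,1)$, then $\sigma=\kappa_v=n-1$.
2. If $\lambda=(1,2,\dots,n-1)$, then $\sigma=\kappa_v=1$.
3. If $\lambda=(1,2,1,3,\dots,1,n/2,1)$, the rows form close pairs. Here $\sigma=n/2$ but $\kappa_0=2$, so a scale can be released and a location cannot.
4. Let $n=6k$. Give the gaps among the middle $2k$ rows the levels $1,2,\dots,2k-1$. Let the other rows form $2k$ pairs with gaps of level $k$, and give the remaining gaps distinct higher levels. No two gaps in the middle third share a level, yet $\kappa_{n/2}\ge k+1$.

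Our algorithms use the following selection rule, whose proof is in Section 8.

**Lemma 4.** *Suppose each candidate has an integer score that changes by at most 1 between adjacent databases, and that on every database at most $M$ candidates have positive score. For $0<\eta<1/5$ put*
$$s_0=1+\left\lceil\tfrac1\varepsilon\ln\tfrac1\delta\right\rceil,\qquad \Delta=\left\lceil\tfrac2\varepsilon\ln\left(1+\tfrac{2M}{\eta^2}\right)\right\rceil,\qquad K=s_0+\Delta.$$
*There is a private algorithm* Select *that returns $\perp$ or a candidate with positive score. If some score is at least $K$, then with probability at least $1-3\eta$ it returns a candidate with score greater than $s_0$.*

## 3 Additional Notation

1. **Parameters.** Given $\Gamma\ge2$ and $0<\eta<1/5$, let $B=\lceil(4n\Gamma)^4\rceil$, $J=\lceil\log_2(1/\eta)\rceil$ and $M=2JBn^2$. Take $K$ and $\Delta$ from Lemma 4. Both $\Delta$ and $K-\varepsilon^{-1}\ln(1/\delta)$ are $O(1+\varepsilon^{-1}\ln(n\Gamma/\eta))$.

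2. **Random grids.** Let $U$ be uniform on $[0,1)$ and $w_k=B^{k+U}$ for $k\in\mathbf Z$. Choose $\phi$ uniformly in $[0,w_0)$ and let $G_k=\phi+w_k\mathbf Z$ for $k\le0$. For $k>0$, choose $G_k$ uniformly among the $B$ progressions of step $w_k$ in $G_{k-1}$. A *$k$-cell* is an interval $[y,y+w_k)$ with $y\in G_k$.

   Given $U$, each $G_k$ is uniformly placed and determines all finer levels. So, up to renumbering the levels, the law of the grid is invariant under $x\mapsto\alpha x+\beta$ for $\alpha>0$. Given $U$, an interval of length $\ell$ meets more than one $k$-cell with probability at most $\ell/w_k$.

3. **Erasing.** To erase a row is to replace its value by 0. The distance from $\perp$ to any number is $\infty$.

4. **Iterated limits.** The lower bounds use positive integer parameters, in the order
$$t_0,\ R_1,\ t_1,\ R_2,\ \dots,\ R_L,\ t_L,\ R_{L+1}.$$
A statement holds *eventually* if it holds whenever each parameter is large enough in terms of the earlier ones. Fix a nonprincipal ultrafilter on the positive integers. For a bounded function $f$ of the parameters, $\operatorname{Lim}f$ is obtained by taking the ultrafilter limit in $R_{L+1}$, then in $t_L$, and so on back to $t_0$. The functional Lim is linear, and $\operatorname{Lim}f\le\operatorname{Lim}f'$ if $f\le f'$ eventually.

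The next lemma says that a quantity produced without knowledge of $R_j$ cannot have the order of magnitude of $R_j$.

**Lemma 5.** *Let $W$ be a random variable in $[0,\infty]$ whose law depends only on $R_1,\dots,R_{L+1}$.*

*(a) If $1\le j\le L$ and the law does not depend on $R_j$, then $\operatorname{Lim}P(t_{j-1}<W\le2t_j)=0$.*

*(b) If the law does not depend on $R_{L+1}$, then $\operatorname{Lim}P(t_L<W<\infty)=0$.*

*Proof.* (a) Fix $R_1,\dots,R_{j-1}$, and let $\Phi(t)$ be the iterated limit of $P(W\le t)$ in $R_{L+1},\dots,R_{j+1}$. The function $\Phi$ is bounded and nondecreasing, and does not depend on $R_j$. Taking limits in the parameters after $t_j$ leaves $\Phi(2t_j)-\Phi(t_{j-1})$, for large $t_j$. The limits in $t_j$ and $R_j$ then give $\sup\Phi-\Phi(t_{j-1})$, and the limit in $t_{j-1}$ gives 0.

(b) For fixed $R_1,\dots,R_L$ the probability tends to 0 as $t_L\to\infty$. □

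## 4 The Scale

For a grid and a level $k$, consider the query:

> How many rows must be deleted so that, in each $k$-cell, the remaining rows lie in a single $(k-1)$-cell?

Call the answer $N_k(D)$. It changes by at most 1 between adjacent databases, since the row in which they differ can also be deleted. It is positive exactly when fewer $k$-cells than $(k-1)$-cells are occupied, which happens for at most $n-1$ levels.

**The algorithm $\mathcal S^*$**

- **Input:** $(D,\varepsilon,\delta,\Gamma,\eta)$.

1. Draw $J$ independent grids.
2. Make each level $k$ of each grid a candidate, with score $N_k(D)$.
3. Run Select. Return $\perp$ if it does, and otherwise the width $w_k$ of the chosen level.

Scale algorithms take values in $(0,\infty)\cup\{\perp\}$. For $A\ge1$, call a reply *$A$-plausible* if it lies between $1/A$ times the smallest positive spacing and $A$ times the range $x_n-x_1$.

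**Theorem 6.** *Let $\lambda$ be a pattern with $L\ge1$.*

*(a) $\mathcal S^*$ is private, scale equivariant and translation invariant.*

*(b) If $D\in\mathcal D_\Gamma(\lambda)$ and $\sigma(\lambda)\ge K$, then $\mathcal S^*(D)$ is $(BJ/\eta)$-plausible with probability at least $1-5\eta$.*

*(c) For every private $T$ and every $A\ge 1$,*
$$\inf_{D\in\mathcal D_2(\lambda)}P(T(D)\text{ is $A$-plausible})\le\sum_{j=1}^L\pi(m_j)\le n^2\delta e^{\varepsilon\sigma(\lambda)}.$$
*If $T$ is scale equivariant, the same holds for the event $T(D)\ne\perp$.*

We need one lemma for each direction.

**Lemma 7.** *Let $D\in\mathcal D_\Gamma(\lambda)$ and $1\le j\le L$. With probability at least $1/2$, a random grid has a level $k$ such that $w_{k-1}\le r_j$ and each $j$-cluster lies in one $k$-cell. For this level, $N_k(D)\ge m_j$.*

*Proof.* Choose $k$ with $w_{k-1}\le r_j<w_k$. Then $\log_B(w_k/r_j)$ is uniform on $(0,1]$, so $w_k\ge4n\Gamma r_j$ with probability at least $3/4$. The diameters of the $j$-clusters sum to at most $n\Gamma r_j$. Given such a $w_k$, some cluster therefore meets two $k$-cells with probability at most $1/4$.

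Rows in different children of a $j$-cluster are at least $r_j$ apart, so they lie in different $(k-1)$-cells. Hence the deletions counted by $N_k$ leave at most one child in each $j$-cluster. □

**Lemma 8.** *Let $V_1,\dots,V_{L+1}$ be independent and uniform on $[1,2]$. Put $z_0=R_{L+1}V_{L+1}$ and $z_j=z_0+R_jV_j$ for $1\le j\le L$. Let $D(z)$ be a database given by a fixed measurable function of $z=(z_1,\dots,z_L)$, in which at most $d_j$ rows depend on $z_j$. For every private $T$ with values in $\mathbf R\cup\{\perp\}$,*
$$\operatorname{Lim}P\big(|T(D(z))-z_0|\le t_L\big)\le\sum_{j=1}^L\pi(d_j).$$
*If $z\mapsto T(D(z))$ is translation equivariant, the same bound holds for $\operatorname{Lim}P(T(D(z))\ne\perp)$.*

*Proof.* Let $W=|T(D(z))-z_0|$. For $j\ge1$, define $W'$ in the same way after erasing the rows that depend on $z_j$. Applying (1) for each value of $(z_0,z)$ and averaging gives
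$$P(t_{j-1}<W\le t_j)\le e^{d_j\varepsilon}P(t_{j-1}<W'\le t_j)+\pi(d_j).$$
The law of $W'$ does not depend on $R_j$. By Lemma 5(a), the left side has Lim at most $\pi(d_j)$.

It remains to bound $P(W\le t_0)$. The density of $(z_0,z)$ is at most $1/(R_1\cdots R_{L+1})$. The coordinate $z_1$ lies in an interval of length $R_{L+1}+R_1$, and for $j\ge2$ the difference $z_j-z_1$ lies in an interval of length $R_j+R_1$. For each $z$ and each output, the values of $z_0$ with $W\le t_0$ have measure at most $2t_0$. Therefore
$$P(W\le t_0)\le\frac{2t_0}{R_1}\prod_{j=2}^{L+1}\Big(1+\frac{R_1}{R_j}\Big),$$
and $\operatorname{Lim}P(W\le t_0)=0$.

Under equivariance the law of $W$ does not depend on $R_{L+1}$, so Lemma 5(b) gives the last claim. □

*Proof of Theorem 6.* (a) (Privacy and equivariance.) The grids are independent of the data, and Lemma 4 applies for each choice of them. Equivariance follows from the invariance of their law.

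(b) (Large support.) By Lemma 7, some score is at least $K$, except with probability $2^{-J}\le\eta$. Select then replies except with probability $3\eta$.

A chosen level has $N_k>0$. Some $k$-cell then contains two distinct values, so $w_k$ exceeds the smallest positive spacing. Also, the data meet more than one $(k-1)$-cell. In a single grid, the probability that some level of width at least $J(x_n-x_1)/\eta$ splits the data is at most $\eta/J$, because only the finest such level matters. So $w_k\le BJ(x_n-x_1)/\eta$, except with probability $\eta$.

(c) (Small support.) In each $j$-cluster with $j\ge1$, number the children from left to right by consecutive integers, so that a largest child has number 0. Let $c_j(i)$ be the number of the child containing row $i$. With $z$ as in Lemma 8, put
$$x_i=\sum_{j=1}^L c_j(i)\,e^{z_j}.$$
Exactly $m_j$ rows depend on $z_j$. If $\lambda_g=0$, then $x_{g+1}=x_g$. If $\lambda_g=j\ge1$, then $x_{g+1}-x_g$ differs from $e^{z_j}$ by at most $2n\sum_{1\le l<j}e^{z_l}$. Eventually this spacing lies in $[\frac23e^{z_j},\frac43e^{z_j}]$ for all values of the $V$'s, so $D(z)\in\mathcal D_2(\lambda)$.

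Eventually, every $A$-plausible reply $y$ satisfies $|\ln y-z_0|\le2R_L+\ln(2nA)\le t_L$. Lemma 8, applied to $\ln T$, now bounds the Lim of the probability of such a reply. That probability is eventually at least the infimum in the theorem. If $T$ is scale equivariant, then $\ln T(D(z))$ is translation equivariant in $z$, and the last part of Lemma 8 applies. □

## 5 The Median

Example 3 shows that a well supported scale may be useless for location. We therefore choose the scale, the cell and the output in a single step.

**The algorithm $\mathcal M^*$**

- **Input:** $(D,\varepsilon,\delta,\Gamma,\eta)$ and an integer target depth $0\le v\le n/2$.

1. Draw $J$ independent grids.
2. For each grid, level $k$, $k$-cell $c$, and point $y\in G_{k-1}$ in the closure of $c$, form a candidate with score
$$\min\big(N_k(D),\ \#\{i:x_i\in c\},\ \mathrm{dep}(y)-v+K\big).$$
3. For each real $y$, form a further candidate with score $\min(\#\{i:x_i=y\},\ \mathrm{dep}(y)-v+K)$.
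4. Run Select. Return $\perp$ if it does, and otherwise the point $y$ of the chosen candidate.

**Theorem 9.** *Let $\lambda$ be any pattern.*

*(a) $\mathcal M^*$ is private, and is translation and scale equivariant. Every reply has depth greater than $v-K$.*

*(b) If $D\in\mathcal D_\Gamma(\lambda)$ and $\kappa_v(\lambda)\ge K$, then with probability at least $1-4\eta$, $\mathcal M^*(D)$ is a point of depth greater than $v-\Delta$.*

*(c) Let $T$ be private. If $v\ge1$, or if $v=0$ and $T$ is translation equivariant, then*
$$\inf_{D\in\mathcal D_2(\lambda)}P\big(T(D)\ne\perp,\ \mathrm{dep}(T(D))\ge v\big)\le n^2\pi(\kappa_v(\lambda))\le n^3\delta e^{\varepsilon\kappa_v(\lambda)}.$$

We first construct the hard databases for (c). For each site $(j,I)$, let $p\in\{0,1,\dots\}$ be the position of $I$, from the left, among the children of the $(j+1)$-cluster containing it. Take $p=0$ when $j=L$. Draw $u_{j,I}$ uniformly from $[p,p+\frac14]$, independently over sites. Writing $I_j(i)$ for the $j$-cluster of row $i$, let $D$ have rows
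$$x_i=\sum_{j=0}^L R_{j+1}\,u_{j,I_j(i)}.\tag{2}$$

If $\lambda_g=0$, then $x_{g+1}=x_g$. If $\lambda_g=j\ge1$, then $x_{g+1}-x_g$ is a term in $[\frac34R_j,\frac54R_j]$ plus an error of size at most $n(R_1+\dots+R_{j-1})$. So eventually, for all values of the $u$'s,
$$D\text{ is sorted},\quad D\in\mathcal D_2(\lambda),\quad\text{and each $j$-cluster has diameter at most }t_j.\tag{3}$$

We assign outputs to sites. Let $S_{j,I}$ be the set of real $y$ that have a nearest row in $I$ and whose distance from that row lies in $(t_{j-1},t_j]$. For $j=0$ use $[0,t_0]$ instead. These sets depend on $D$, and they cover all points within $t_L$ of the data.

**Lemma 10.** *For every private $T$ and every site,*
$$\operatorname{Lim}P(T(D)\in S_{j,I})\le\pi\big(\min(m_j,|I|)\big).$$

*Proof.* Suppose $D'$ is obtained by erasing a fixed set of $m$ rows. We can apply (1) for each value of the $u$'s, keeping the set $S_{j,I}$ defined by $D$, and then average. The bound $\pi(m)$ follows once we show
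$$\operatorname{Lim}P(T(D')\in S_{j,I})=0.\tag{4}$$
We do so in two ways.

*Erasing the cluster.* Erase the rows of $I$. Then $D'$ does not depend on $u_{j,I}$. Given the other $u$'s and $T(D')$, each $x_i$ with $i\in I$ is uniform on an interval of length $R_{j+1}/4$. The probability that one of them is within $t_j$ of $T(D')$ is at most $8nt_j/R_{j+1}$. This proves (4) with $m=|I|$.

*Erasing the ruler.* Let $j\ge1$. In every $j$-cluster $I'$, keep one largest child $I''$ and erase the other rows. This erases $m_j$ rows. Fix a kept row $i\in I$ and let $W=|T(D')-x_i|$, which is a randomized function of $D'$ alone. By (3), eventually $T(D')\in S_{j,I}$ implies $t_{j-1}<W\le2t_j$.

By (2), $R_j$ enters $D'$ only through the sums
$$R_{j+1}u_{j,I'}+R_ju_{j-1,I''},$$
one for each $j$-cluster. These sums are independent of one another and of the remaining terms in $D'$. The first summand is uniform on an interval of length $R_{j+1}/4$, and the second lies in $[0,nR_j]$. Dropping all the second summands thus changes the law of $D'$ by at most $4n^2R_j/R_{j+1}$ in total variation. Hence the law of $W$ is within that distance of a law that does not depend on $R_j$. Lemma 5(a) proves (4) with $m=m_j$. □

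*Proof of Theorem 9.* (a) (Privacy and equivariance.) Each score is a minimum of integers that change by at most 1 between adjacent databases. At most $J(n-1)n(B+1)+n\le M$ scores are positive, so Lemma 4 applies for each choice of grids. Equivariance follows from the invariance of their law. A positive score forces $\mathrm{dep}(y)>v-K$.

(b) (Large support.) Take a site $(j,I)$ with support at least $K$ and depth at least $v$. If $j=0$, the common value of its rows has score at least $K$ in Step 3.

Let $j\ge1$. Except with probability $\eta$, some grid has a level $k$ as in Lemma 7. Let $c$ be the $k$-cell containing $I$. By Definition 3, some row $i\in I$ borders a gap $g$ with $\lambda_g\ge j$ and $\min(g,n-g)\ge v$. This gap has length at least $r_j\ge w_{k-1}$. Let $y$ be the endpoint of the $(k-1)$-cell of $x_i$ on the side of the gap. Then $y$ lies in the closure of $c$ and in the closure of the gap, so $\mathrm{dep}(y)\ge v$. Its score is at least $\min(m_j,|I|,K)=K$.

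In either case, Select returns a candidate with score above $s_0$, except with probability $3\eta$. Its depth exceeds $v-K+s_0=v-\Delta$.

(c) (Small support.) Use the database (2). We claim that, under (3), a point $y\in S_{j,I}$ is no deeper than the site. Write $I=\{a,\dots,b\}$.

If $j=0$, then $y$ lies strictly to the right of all rows before $a$ and strictly to the left of all rows after $b$. Hence $\mathrm{dep}(y)\le\min(b,n-a+1)$. If $j\ge1$, then $y$ lies inside a gap $g$ with $a-1\le g\le b$, and $\mathrm{dep}(y)=\min(g,n-g)$. This gap is longer than $t_{j-1}$, so $\lambda_g\ge j$ by (3). The claim follows.

Thus every reply of depth at least $v$ within $t_L$ of the data belongs to a site of support at most $\kappa_v(\lambda)$. There are at most $n(L+1)\le n^2$ sites. By Lemma 10, the probability of such a reply has Lim at most $n^2\pi(\kappa_v(\lambda))$.

Replies farther than $t_L$ from the data have depth 0 by (3), so they matter only when $v=0$. In that case $T$ is translation equivariant. The parameter $R_{L+1}$ only translates $D$, so the law of the distance from $T(D)$ to the data does not depend on it. By Lemma 5(b), these replies contribute nothing to Lim. Since eventually $D\in\mathcal D_2(\lambda)$, the infimum obeys the same bound. □

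## 6 The Worst Case

On the hardest databases, $\varepsilon$ is of no help. Call a regression algorithm with design matrix $X$ *equivariant* if $T(Y+X\beta)$ has the law of $T(Y)+\beta$.

**Theorem 11.** *(a) Among private translation equivariant algorithms, the largest value of $\inf_DP(T(D)\ne\perp)$ is $\min(1,n\delta)$. This is also the best worst-case probability with which an arbitrary private algorithm returns an interior point.*

*(b) Among private scale equivariant algorithms for the scale, on databases with $n$ distinct values, the largest value is $\min(1,(n-1)\delta)$.*

*(c) For any $n\times p$ design with $p\le n$, an equivariant regression algorithm that is private in the responses has $\inf_YP(T(Y)\ne\perp)\le(n-p+1)\delta$.*

*Proof.* (a) For the upper bounds, apply Lemma 8 with $L=n$ and $D(z)=z$. Interior points lie within $2R_L\le t_L$ of $z_0$ eventually. To attain the bounds, output each row with probability $\min(\delta,1/n)$, and otherwise $\perp$.

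(b) The upper bound is Theorem 6(c) for Example 2. To attain it, draw one grid and let $q_k$ be the number of occupied $k$-cells. List each width $w_k$ exactly $q_{k-1}-q_k$ times. Almost surely the length of the list is one less than the number of distinct values. Pad it with $\perp$ to length $n-1$.

Inserting a new value into a nonempty database adds one width to the list, at the first level where that value shares a cell with another. So replacing a row changes at most one entry of the padded list, viewed as a multiset. Output each entry with probability $\min(\delta,1/(n-1))$, and otherwise $\perp$. Adjacent databases then give laws within $\delta$ in total variation.

(c) Choose a unit vector $e$ orthogonal to the design rows $X_1,\dots,X_{p-1}$. Put $Y_i=0$ for $i<p$ and $Y_i=z_{i-p+1}\langle X_i,e\rangle$ for $i\ge p$. Then $\langle T(Y),e\rangle$ is translation equivariant in $z$. Apply Lemma 8 with $L=n-p+1$ and all $d_j=1$. □

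## 7 The Statistical Setting

For $C>1$, let $\mathcal F_C$ be the class of distributions with $0<\operatorname{Var}X\le C\,(E|X-EX|)^2<\infty$, as in [1]. An algorithm *succeeds* on $F$ if, given $n$ independent samples, it returns a point in the convex hull of the support of $F$. Let $\gamma_C$ be the smaller root of $4\gamma(1-\gamma)=1/C$, so that
$$1/\gamma_C=2C+2\sqrt{C^2-C}.$$

**Theorem 12.** *For $0<\beta<1$, let $n^*$ be the least $n$ for which some private algorithm succeeds with probability at least $1-\beta$ on every $F\in\mathcal F_C$.*

*(a) If $\varepsilon\le1$, then $n^*=O\big(\frac C\varepsilon\ln\frac{2C}{\varepsilon\delta\beta}\big)$.*

*(b) For fixed $C,\varepsilon,\beta$, as $\delta\to0$,*
$$n^*=\big(2C+2\sqrt{C^2-C}+o(1)\big)\frac{\ln(1/\delta)}\varepsilon.$$

The upper bounds come from a simple test for large support.

**Lemma 13.** *Suppose $D$ has at least $\ell\ge1$ rows in each of $[y_1,y_2]$ and $[y_3,y_4]$, where $y_2<y_3$. If $\Gamma\ge n(y_4-y_1)/(y_3-y_2)$, then $D\in\mathcal D_\Gamma(\lambda)$ for a pattern with $\kappa_\ell(\lambda)\ge\ell$.*

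*Proof.* Put $r=(y_3-y_2)/n$. Give all spacings in $[r,y_4-y_1]$ one level $j$, with $r_j=r$. Give every other positive spacing length its own level, and order the levels by size. The rows in $[y_1,y_4]$ lie in one $j$-cluster $I$. Between the last row in $[y_1,y_2]$ and the first in $[y_3,y_4]$ some spacing is at least $r$, and so has level $j$. It has at least $\ell$ rows of $I$ on each side. Hence $(j,I)$ has support and depth at least $\ell$. □

*Proof of Theorem 12.* (Upper bounds.) By equivariance, assume mean 0 and variance 1. Then $EX_+=\frac12E|X|\ge1/(2\sqrt C)$. Fix $0<\theta\le\frac12$, and put $\rho=\theta/(2\sqrt C)$ and $q=P(X>\rho)$. By Cauchy–Schwarz,
$$\frac{1-\theta}{2\sqrt C}\le E[X1_{X>\rho}]=\operatorname{Cov}(X,1_{X>\rho})\le\sqrt{q(1-q)}.$$
Thus $q\ge\gamma':=\gamma_{C/(1-\theta)^2}$, and the same holds for $-X$. Put $t=(\theta\gamma')^{-1/2}$. By Chebyshev's inequality, each of $[-t,-\rho]$ and $[\rho,t]$ has probability at least $q_0=(1-\theta)\gamma'$.

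Run $\mathcal M^*$ with $\Gamma=nt/\rho$, $\eta=\beta/6$ and $v=K$. Suppose both intervals contain at least $K$ rows. By Lemma 13 and Theorem 9(b), the algorithm replies with probability at least $1-4\eta$. By Theorem 9(a), the reply has positive depth, so it succeeds.

For (a), take $\theta=\frac12$. Then $q_0\ge1/(32C)$ and $\Gamma=O(nC)$. If $nq_0\ge\max(2K,8\ln(1/\eta))$, a Chernoff bound puts $K$ rows in both intervals, except with probability $2\eta$. Since $K=O(\varepsilon^{-1}\ln(nC/(\delta\eta)))$, the stated sample size suffices.

For (b), write $\ell=\varepsilon^{-1}\ln(1/\delta)$ and take $n=\lceil(1+\theta)\ell/q_0\rceil$. Then $K=(1+o(1))\ell$, and both intervals contain $K$ rows with probability tending to 1, uniformly over $\mathcal F_C$. Finally, $q_0\to\gamma_C$ as $\theta\to0$.

(Lower bound.) Fix $\gamma\in(\gamma_C,\frac12)$ and $\theta\in(0,\frac12)$, and suppose $n\le(1-2\theta)\ell/\gamma$. Take $z$ from Lemma 8, with $L$ large. Let $F_z$ put mass $\gamma$ at $z_L$ and mass $(1-\gamma)/(L-1)$ at each of $z_1,\dots,z_{L-1}$.

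The map $x\mapsto(x-z_0)/(z_L-z_0)$ sends $z_L$ to 1, and eventually sends the other atoms as close to 0 as we wish. The Bernoulli($\gamma$) law has normalized variance $1/(4\gamma(1-\gamma))<C$. So eventually $F_z\in\mathcal F_C$, and its support lies within $t_L$ of $z_0$.

A sample from $F_z$ has the form $(z_{\omega_1},\dots,z_{\omega_n})$, with labels $\omega_i$ independent of $z$. Let $d_j$ count the labels equal to $j$. Except with probability $n^2/(L-1)$, we have $d_j\le1$ for all $j<L$. By Chebyshev's inequality, $d_L\le(1-\theta)\ell$ except with probability $1/(\theta^2\ell)$. When both hold,
$$\sum_j\pi(d_j)\le n\delta+\ell\delta^\theta.$$
Apply Lemma 8 to each of the finitely many label vectors, average, and let $L\to\infty$. The worst-case success probability of any private algorithm is at most
$$\frac1{\theta^2\ell}+n\delta+\ell\delta^\theta,$$
which tends to 0 with $\delta$. Letting $\theta\to0$ and $\gamma\to\gamma_C$ completes the proof. □

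## 8 The Selection Rule

The exponential mechanism spends half of $\varepsilon$ on its normalizing constant, which would double our threshold. We avoid this by leaving the small probabilities unnormalized.

*Proof of Lemma 4.* Put $\tau=\eta/M$ and
$$f(s)=\tau e^{-\varepsilon(s_0-s)_+}1_{s\ge1},\qquad h(s)=e^{\varepsilon(s-s_0)_+/2}-1.$$
Write $s_\xi$ for the score of candidate $\xi$, and let $Z=2/\tau+\sum_\xi h(s_\xi)$. Select uses the probabilities
$$P(\xi)=f(s_\xi)+(1-2\eta)\frac{h(s_\xi)}Z,\qquad P(\perp)=\Big(2\eta-\sum_\xi f(s_\xi)\Big)+(1-2\eta)\frac{2/\tau}Z.$$
They sum to 1, and they are nonnegative because $\sum_\xi f(s_\xi)\le\eta$.

(Utility.) If some score is at least $K$, then $\sum_\xi h(s_\xi)\ge2/(\tau\eta)$. The candidates with score above $s_0$ therefore have total probability at least $(1-2\eta)(1-\eta)\ge1-3\eta$.

(Privacy.) Primes refer to an adjacent database. We use the following fact: if $0\le x,x'\le c/2$ and $x'\le e^\varepsilon x+d$, then
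$$c-x\le(c-x')+(e^\varepsilon-1)x+d\le e^\varepsilon(c-x')+d.\tag{5}$$

Let $H$ be the set of candidates whose score exceeds $s_0$ on either database. Their scores are at least $s_0$ on both, so $|H|\le M\le2/\tau$. On both databases,
$$Z=(2/\tau-|H|)+\sum_{\xi\in H}(1+h(s_\xi)).$$
Each $1+h(s_\xi)$ changes by a factor of at most $e^{\varepsilon/2}$, and hence so does $Z$. There are three kinds of output.

1. For $\xi\in H$,
$$P(\xi)=\Big(\tau-\frac{1-2\eta}Z\Big)+(1-2\eta)\frac{1+h(s_\xi)}Z.$$
Since $1/Z\le\tau/2$, (5) applies to the first term with $c=\tau$ and $d=0$. The second term changes by a factor of at most $e^\varepsilon$. So $P(\xi)\le e^\varepsilon P'(\xi)$.

2. For $\xi\notin H$, we have $P(\xi)=f(s_\xi)\le e^\varepsilon P'(\xi)$, unless $s_\xi=1$ and $s'_\xi=0$. These exceptions have total probability at most $Mf(1)\le\eta\delta$.

3. In the same way, $\sum f(s'_\xi)\le e^\varepsilon\sum f(s_\xi)+\eta\delta$. By (5) with $c=2\eta$, and the bound on $Z$, we get $P(\perp)\le e^\varepsilon P'(\perp)+\eta\delta$.

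Summing over any set of outputs gives privacy, with additive term $2\eta\delta\le\delta$. □

## 9 Conclusions and Open Problems

Dwork and Lei decide whether to reply by counting how many rows must change. For the scale and the median, the right count of this kind is both necessary and sufficient on every pattern, up to $O(\varepsilon^{-1}\ln n)$ rows when $\varepsilon\le1$ and the tolerance is polynomial. For negligible $\delta$, this window is of lower order than the threshold.

Two questions remain. First, our hard databases depend on the algorithm, and we give no bound on their spread. On a fixed finite domain more is possible [8, 12], and a pattern-by-pattern theory there would have to involve the iterated logarithm. Second, for regression we have only the bound of Theorem 11(c). Spacings must there be replaced by an arrangement of hyperplanes, and we do not know the right notion of support.
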